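# ON THE WORST-CASE MESH SIZE FOR THE SET OF FEASIBLE SOLUTIONS OF THE NONNEGATIVE MATRIX FACTORIZATION PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set of feasible solutions (SFS) of a nonnegative matrix of rank $s$ represents the columns which occur in its nonnegative factorizations of inner dimension $s$. This paper bounds the worst-case number of simplices needed to mesh the SFS with a tolerance $\varepsilon$. The rank is fixed and the matrices can have any size. Their inner and outer polytopes are assumed to lie between two homothetic ellipsoids of a fixed, sufficiently large ratio. For $s=3$ the number is of the order $\varepsilon^{-1/2}$, which is the second-order rate associated with polygon inflation. For every $s\ge4$ second order is impossible, since at least $c\,\varepsilon^{-(s-2)^2/(s-1)}$ simplices can be needed. Meshes of ray casting type give the first-order bound $O(\varepsilon^{-(s-2)})$. This bound is proved to be optimal up to a constant for $s\ge7$, and up to a factor $\varepsilon^{-o(1)}$ for $s=6$. The exact exponents for $s=4,5$ remain open.

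**Key words.** Nonnegative matrix factorization, set of feasible solutions, nested simplices, order of approximation.

## 1. Introduction.

Let $D\in\mathbb R^{k\times n}$ be a nonnegative matrix of rank $s$. The nonnegative matrix factorization problem
$$D=XY^T,\qquad X\in\mathbb R^{k\times s},\quad Y\in\mathbb R^{n\times s},\quad X,Y\ge0 \tag{1.1}$$
can have a continuum of solutions. The *set of feasible solutions* (SFS) records all possible columns of $Y$, up to scaling, as points of $\mathbb R^{s-1}$. The concept comes from chemometrics [3]. Neymeyr and Sawall [11] developed its mathematical theory. They proved that the SFS is compact and avoids the origin, and that it meets each ray from the origin in a possibly empty line segment.

In computations the SFS is replaced by a mesh. Enclosing its boundary by small triangles [6, 7] is a first-order method. For $s=3$, polygon inflation [14] is much faster, and Section 6 of [11] explains this by an error $O(h^2)$ in the edge length $h$. For higher ranks, the ray casting method [15] samples the SFS along evenly distributed directions.

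The boundary of the SFS has the dimension $s-2$. So the accuracy $\varepsilon$ costs $\varepsilon^{-(s-2)}$ cells at first order and $\varepsilon^{-(s-2)/2}$ cells at second order. Spectral data matrices are large, which makes it important that the constants do not depend on $k$ and $n$. Convex bodies have such uniform second-order approximations in every dimension [4, 5], and the SFS is determined by two convex bodies. One might therefore expect that ray casting can be replaced by a second-order method in every rank.

Related work concerns the exact solution set of (1.1). Mond, Smith and van Straten [10] study its topology and, in rank three, bound the number of its components in terms of the matrix size. Shitov [16] proves a universality theorem for unbounded inner dimension, and Krone and Kubjas [9] analyze isolated solutions. These results do not say how much of the structure is visible at a given tolerance. We know of no earlier lower bound for meshes of the SFS.

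### 1.1. Aim and organization of this paper.

The aim is to show that the expectation above is correct only for $s=3$. For matrices which satisfy the roundness condition of Definition 2.1, the worst-case mesh size has the following exponents of $1/\varepsilon$.

| rank $s$ | second order would be | lower bound | upper bound |
|---|---|---|---|
| $3$ | $1/2$ | $1/2$ | $1/2$ |
| $4$ | $1$ | $4/3$ | $2$ |
| $5$ | $3/2$ | $9/4$ | $3$ |
| $6$ | $2$ | $4-o(1)$ | $4$ |
| $\ge7$ | $(s-2)/2$ | $s-2$ | $s-2$ |

The lower bounds hold for all meshes, including adaptive and curved ones. We construct an SFS which contains $N$ crossing walls. The walls enclose about $N^{s-2}$ holes, and these survive as long as the tolerance thickens each wall by much less than $1/N$. Curvature alone controls the position of a wall only up to $\sqrt\varepsilon$. The main task is to improve this to $O(\varepsilon)$.

Sec. 2 defines the meshes and states the main theorem. Sec. 3 proves the upper bounds. Sec. 4 gives a lower bound for every rank, and Sec. 5 treats $s\ge6$.

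## 2. The relaxed SFS and its meshes.

Throughout, $s\ge3$, $d=s-1$ and $m=s-2$. The unit ball of $\mathbb R^d$ is $B$, its boundary is $\mathbb S$, and $\operatorname{pr}(x)=x/|x|$. As in [11], $D^TD$ and $DD^T$ are assumed to be irreducible. Let $D=U\Sigma V^T$ be a truncated singular value decomposition with positive first singular vectors $U_1,V_1$. The polytopes FIRPOL and INNPOL are
$$\mathcal N=\Big\{\alpha\in\mathbb R^d: V\binom1\alpha\ge0\Big\},\qquad \mathcal I=\operatorname{conv}\Big\{\frac{(U\Sigma)(i,2:s)}{\sigma_1U_{i1}}: i=1,\dots,k\Big\}.$$
The origin is interior to $\mathcal I$. The SFS is the set of vertices of all $d$-simplices $S$ with $\mathcal I\subset S\subset\mathcal N$, see [11, Lemma 4.5, Thm. 4.6]. If $S$ has the vertices $v_i$ and $T$ has the rows $(1,v_i^T)$, then the factors are $X=U\Sigma T^{-1}$ and $Y=VT^T$.

DEFINITION 2.1. *A* pair *consists of convex bodies $\mathcal I\subset\mathcal N\subset\mathbb R^d$ with $0\in\operatorname{int}\mathcal I$. For real $\varepsilon$, a simplex $S$ is* $\varepsilon$-nested *if*
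$$\mathrm e^{-\varepsilon}\mathcal I\subset S\subset \mathrm e^{\varepsilon}\mathcal N.$$
*The set of vertices of all $\varepsilon$-nested simplices is $\mathcal M_\varepsilon$. The pair is* $R$-round *if $\mathcal E\subset\mathcal I$ and $\mathcal N\subset R\mathcal E$ for an ellipsoid $\mathcal E$ centered at the origin. These terms are applied to a matrix through its INNPOL and FIRPOL.*

The sets $\mathcal M_\varepsilon$ are compact and avoid the origin, and $\mathcal M_0$ is the SFS. In matrix terms, $\varepsilon$-nestedness reads
$$X\ge-(\mathrm e^\varepsilon-1)U_1U_1^TX,\qquad Y\ge-(\mathrm e^\varepsilon-1)V_1V_1^TY .$$
Thus $\varepsilon$ is a relative tolerance for negative entries, like that in [11, (6.1)], with the Perron component in place of the maximum norm.

DEFINITION 2.2. *For $\varepsilon>0$, an* $\varepsilon$-mesh *is a finite simplicial complex whose union $P$ satisfies $\mathcal M_{-\varepsilon}\subset P\subset\mathcal M_\varepsilon$. Its size is the number of its simplices. Let $\mu_s(\varepsilon,R)$ be the supremum, over all $R$-round matrices of rank $s$, of the least size of an $\varepsilon$-mesh.*

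Unless stated otherwise, $\varepsilon$ is small and all implied constants depend only on $s$ and $R$.

THEOREM 2.3. *For every $s\ge3$ there is an $R_s$ such that the following holds for fixed $R\ge R_s$ and $\varepsilon\to0$.*

1. $\mu_3(\varepsilon,R)\asymp\varepsilon^{-1/2}$.
2. $\varepsilon^{-(s-2)^2/(s-1)}\lesssim\mu_s(\varepsilon,R)\lesssim\varepsilon^{-(s-2)}$.
3. $\mu_6(\varepsilon,R)=\varepsilon^{-4+o(1)}$, *and* $\mu_s(\varepsilon,R)\asymp\varepsilon^{-(s-2)}$ *for* $s\ge7$.

*The lower bounds are attained by positive matrices, depending on $\varepsilon$, with $O(\varepsilon^{-(s-2)/2})$ rows and columns. They remain true if $P$ is only homeomorphic to the union of a simplicial complex.*

The theorem is the combination of Theorems 3.1, 3.3, 4.2 and 5.4. We use the following result of Dudley [5] and Bronshtein and Ivanov [4]:

(A) If $B\subset K\subset RB$ for a convex body $K$, then a polytope with $O(\varepsilon^{-m/2})$ facets lies between $K$ and $\mathrm e^\varepsilon K$, and a polytope with $O(\varepsilon^{-m/2})$ vertices lies between $\mathrm e^{-\varepsilon}K$ and $K$.

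The case $x=0$ of the next lemma is the ray property [11, Thm. 7.2]. The argument is that of [11, Remark 7.3].

LEMMA 2.4. *(i) Let $\alpha\in\mathcal M_\varepsilon$, $\beta\in\mathrm e^\varepsilon\mathcal N$ and $\alpha=(1-\lambda)x+\lambda\beta$ with $x\in\mathrm e^{-\varepsilon}\mathcal I$ and $0<\lambda\le1$. Then $\beta\in\mathcal M_\varepsilon$.*

*(ii) If $B\subset\mathcal I$ and $0\le\varepsilon\le1$, then $\mathcal M_0+\frac\varepsilon2B\subset\mathcal M_\varepsilon$.*

*Proof.* (i) Expand $x$ in the vertices of an $\varepsilon$-nested simplex with the vertex $\alpha$. Solving for $\alpha$ shows that it is a convex combination of $\beta$ and the other vertices. So replacing $\alpha$ by $\beta$ enlarges the simplex.

(ii) The translate of a $0$-nested simplex by a vector of length at most $1-\mathrm e^{-\varepsilon}$ is $\varepsilon$-nested. □

Part (ii) also applies to $(\mathrm e^{\varepsilon}\mathcal I,\mathrm e^{-\varepsilon}\mathcal N)$ if $\mathcal M_{-\varepsilon}$ is nonempty. Hence, for $B\subset\mathcal I$, a complex is an $\varepsilon$-mesh whenever it differs from the SFS only at points closer than $\varepsilon/2$ to the boundary of the SFS. The lower bounds therefore cover boundary approximations in the usual sense.

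Next we reduce the lower bounds to counting holes. Bounding persistent homology by a number of simplices is a standard device, cf. [12, Sec. 6.3].

LEMMA 2.5. *Let $(\mathcal I,\mathcal N)$ be an $R$-round pair and $0<\varepsilon\le1/2$. Assume that $H$ components of $\mathbb S\setminus\operatorname{pr}(\mathcal M_0)$ each contain a point outside $\operatorname{pr}(\mathcal M_\varepsilon)$. Then there is a positive $2R$-round matrix of rank $s$, with $O(\varepsilon^{-m/2})$ rows and columns, all of whose $(\varepsilon/3)$-meshes have at least $H-1$ simplices.*

*Proof.* By (A) there are polytopes $\mathcal I'=\operatorname{conv}\{w_i\}$ and $\mathcal N'=\{x:1+\langle z_j,x\rangle\ge0\ \forall j\}$, with $O(\varepsilon^{-m/2})$ vectors $w_i$ and $z_j$, such that
$$\mathrm e^{-2\varepsilon/3}\mathcal I\subset\mathcal I'\subset \mathrm e^{-\varepsilon/3}\mathcal I,\qquad \mathrm e^{\varepsilon/3}\mathcal N\subset\mathcal N'\subset \mathrm e^{2\varepsilon/3}\mathcal N .$$
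Choose positive probability vectors $\lambda,\lambda'$ with $\sum\lambda_iw_i=\sum\lambda'_jz_j=0$ and put
$$D_{ij}=\sqrt{\lambda_i\lambda'_j}\,(1+\langle w_i,z_j\rangle)>0 .$$
This matrix has the rank $s$. The positive vectors $(\sqrt{\lambda_i})$ and $(\sqrt{\lambda'_j})$ are singular vectors, and so they are the first ones. Hence $V$ has the rows $\sqrt{\lambda_j'}\,(1,z_j^TG)$ with an invertible matrix $G$. It follows that FIRPOL is $G^{-1}\mathcal N'$ and INNPOL is $G^{-1}\mathcal I'$. Thus $D$ is $2R$-round. The image $P$ under $G$ of any $(\varepsilon/3)$-mesh of $D$ satisfies $\mathcal M_0\subset P\subset\mathcal M_\varepsilon$ for the given pair.

Let $A=\operatorname{pr}(\mathcal M_0)$ and $A'=\operatorname{pr}(\mathcal M_\varepsilon)$. By the ray property, the radial map from $\mathbb S$ to $\partial\mathcal N$ sends $A$ into $P$. Its composition with $\operatorname{pr}$ is the inclusion $A\subset A'$. So the restriction map of reduced Čech cohomology $\check H^{m-1}(A')\to\check H^{m-1}(A)$, with rational coefficients, factors through $\check H^{m-1}(P)$. Alexander duality [17, Ch. 6] identifies it with
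$$\tilde H_0(\mathbb S\setminus A')\to\tilde H_0(\mathbb S\setminus A).$$
This map has a rank of at least $H-1$. Hence every triangulation of $P$ has at least $H-1$ simplices of dimension $m-1$. □

## 3. Upper bounds.

After a linear map we can assume $B\subset\mathcal I\subset\mathcal N\subset RB$. Suppose that a compact set is partitioned into relatively open convex polytopes, and that the closure of each cell is a union of $O(1)$ cells. Coning from an interior point of each cell, in the order of increasing dimension, gives a triangulation with $O(1)$ simplices per cell. So it suffices to construct such partitions.

THEOREM 3.1. *Every $R$-round pair has an $\varepsilon$-mesh of size $O(\varepsilon^{-m})$.*

*Proof.* Divide the boundary of $[-1,1]^d$ into $O(h^{-m})$ cubes $F$ of edge length $h$. If the cone over $F$ meets $\mathcal M_0$, let $a_F$ and $b_F$ be the least and the greatest maximum norm on the intersection. The union $P$ of the frusta $[a_F,b_F]F$ contains $\mathcal M_0$.

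Let $a_Fu\in\mathcal M_0$ with $u\in F$. The radial segment from $a_Fu$ to $\partial\mathcal N$ lies in $\mathcal M_0$. Since the radial function of $\mathcal N$ is Lipschitz, the frustum is within $O(h)$ of this segment. Lemma 2.4(ii) gives $P\subset\mathcal M_\varepsilon$ for a suitable $h\asymp\varepsilon$.

Finally, cut the cone over each relatively open face of the grid at the heights $a_F,b_F$ of the $O(1)$ incident cubes. This partitions $P$ as required. □

Now let $s=3$ and let $\mathcal I$ be a polygon. Angles are real numbers, and a normal angle is always taken within $\pi/2$ of the polar angles of the points on its line. Put
$$g_\nu(x)=\max_{y\in\mathcal I}\langle y-x,(\cos\nu,\sin\nu)\rangle .$$
Let $x\notin\operatorname{int}\mathcal I$ have the polar angle $\phi$. The angles $\nu\in(\phi-\frac\pi2,\phi+\frac\pi2)$ with $g_\nu(x)\le0$ form an interval $[\nu^-(x),\nu^+(x)]$. Its endpoints are the outer normals of the tangents from $x$ to $\mathcal I$. The following lemma expresses the monotonicity behind the tangent constructions of [1, 3].

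LEMMA 3.2. *Let $x,x'\notin\operatorname{int}\mathcal I$ have polar angles $\phi<\phi'$. If $\nu^+(x')<\nu^+(x)$, then $x'$ is interior to a triangle spanned by $0$, $x$ and a point of $\mathcal I$. If $\nu^-(x')<\nu^-(x)$, the same holds with $x$ and $x'$ interchanged.*

*Proof.* Orient the line $g_\nu=0$ counterclockwise. Let $y(\nu)$ be its last point in $\mathcal I$. The polar angle $\psi(\nu)$ of this point is nondecreasing. On the line with $\nu=\nu^+(x)$, the point $x$ strictly precedes $y(\nu)$, because $\nu$ is maximal. The same holds for $x'$. Therefore
$$\phi<\phi'<\psi(\nu^+(x'))\le\psi(\nu)<\phi+\pi .$$
Moreover $g_\nu(x')>0$, since $\nu^+(x')<\nu<\phi'+\pi/2$. So $x'$ is interior to the triangle $0,x,y(\nu)$. The second claim follows by reflection. □

THEOREM 3.3. *For $s=3$, every $R$-round pair has an $\varepsilon$-mesh of size $O(\varepsilon^{-1/2})$.*

*Proof.* By (A) we can shrink $\mathcal I$ and enlarge $\mathcal N$, by factors of at most $\mathrm e^{h^2}$, to polygons with $O(1/h)$ vertices and $\mathcal I\subset\operatorname{int}\mathcal N$. It suffices to find, for the new pair, a complex of size $O(1/h)$ between $\mathcal M_0$ and $\mathcal M_{O(h^2)}$.

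*Step 1: One triangle for each direction.* If the ray with the angle $\phi$ meets $\mathcal M_0$, let $v_0$ be its innermost feasible point. Extend the two tangents from $v_0$ past $\mathcal I$ until they meet $\partial\mathcal N$ in $v_1$ and $v_2$. The triangle $v_0v_1v_2$ is $0$-nested, because it contains the part between the tangents of any $0$-nested triangle with the vertex $v_0$.

The polar angles of its three vertices and the normal angles of its three sides are nondecreasing in $\phi$. Indeed, if $\nu^+(v_0)$ or $\nu^-(v_0)$ decreased, then Lemmas 3.2 and 2.4(i) would move an innermost point further inward. Lemma 3.2 also shows that $\nu^\pm$ are nondecreasing along $\partial\mathcal N$. Hence $v_1$ and $v_2$ advance counterclockwise, and the chord $v_1v_2$ of the convex curve $\partial\mathcal N$ turns counterclockwise.

*Step 2: Sectors.* Mark $O(1/h)$ directions, with gaps of at most $h$. Include the directions of the vertices of $\mathcal N$ and the edge normals of $\mathcal I$. By monotonicity, $O(1/h)$ rays split the plane into open convex sectors in which each of the six angles stays between two consecutive marks.

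Fix a sector which meets $\mathcal M_0$. In it, $v_i$ stays in a triangle $\Delta_i\subset\mathcal N$, namely the part of $\mathcal N$ between two consecutive marks. The $i$th barycentric coordinate function stays in a cone $\mathcal G_i$ generated by $1,g_\nu,g_{\nu'}$, where $\nu,\nu'$ are consecutive marks. All functions in $\mathcal G_i$ are nonnegative on $\mathcal I$.

The triangles of the sector are $O(h)$-close to each other. For $v_1,v_2$ this is clear. The point $v_0$ is the intersection of two tangents whose normals vary by at most $h$, and the angles of a nested triangle are bounded away from $0$ and $\pi$.

*Step 3: Linearization.* Let $T_*$ be the matrix of one triangle of the sector. Both $T_*$ and $T_*^{-1}$ have the norm $O(1)$. The columns of $T^{-1}$ are the coefficient vectors of the barycentric coordinates. For $\|T-T_*\|=O(h)$ we have
$$T^{-1}=2T_*^{-1}-T_*^{-1}TT_*^{-1}+O(h^2).$$
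Consider all triples $(v_0,v_1,v_2)$ such that, in the maximum norm,

- $\|T-T_*\|\le Ch$ and $v_i\in\Delta_i$;
- the $i$th column of $2T_*^{-1}-T_*^{-1}TT_*^{-1}$ is within $C'h^2$ of $\mathcal G_i$.

They form a polytope with $O(1)$ facets. For suitable $C,C'$ it contains all triangles of the sector. For each of its members, the barycentric coordinates are at least $-O(h^2)$ on $\mathcal I$ and at least a positive constant at the origin. So each member is $O(h^2)$-nested.

Let $K$ be the projection of this polytope to $v_0$. Intersect $\{\lambda x:x\in K,\ \lambda\ge1\}$ with $\Delta_0$ and the closed sector. The result is a convex polygon with $O(1)$ vertices. It contains the part of $\mathcal M_0$ in the open sector, and it lies in $\mathcal M_{O(h^2)}$ by the ray property.

Take these polygons together with the segments of $\mathcal M_0$ on the dividing rays. After subdividing each ray at $O(1)$ points we get the required partition. □

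## 4. A lower bound for every rank.

A simplex in $B$ which contains $B/d$ is regular, see [8]. We enlarge the inner ball so that one facet can take only finitely many positions.

Fix a north pole $\omega_0\in\mathbb S$ and the cap $\mathcal C=\{\omega\in\mathbb S:|\omega-\omega_0|\le1/(2d)\}$. Let $\Omega\subset\mathcal C$ be finite and nonempty. Let $Z$ be the union of $\Omega$ and the closed southern hemisphere. Put
$$\mathcal N=B,\qquad\mathcal I=\{x:\langle x,z\rangle\ge-1/d\ \text{ for all }z\in Z\}.$$
The *wall* of $\omega\in\mathbb S$ is $W_\omega=\{v\in\mathbb S:\langle v,\omega\rangle=-1/d\}$.

A regular simplex with vertices $v_i\in\mathbb S$ is given by the inequalities $\langle x,v_i\rangle\ge-1/d$. If one vertex is $\omega\in\Omega$, then the others are southern, and so the simplex contains $\mathcal I$. Hence the pair is $d$-round, and
$$W_\omega\subset\mathcal M_0\qquad\text{for }\omega\in\Omega. \tag{4.1}$$
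Let $\theta_\omega$ be the distance from $\omega$ to $Z\setminus\{\omega\}$.

LEMMA 4.1. *Every southern point $v\in\operatorname{pr}(\mathcal M_\varepsilon)$ lies, for some $\omega\in\Omega$, in the slab*
$$|\langle v,\omega\rangle+1/d|\le C\min\{\sqrt\varepsilon,\ \varepsilon/\theta_\omega\}. \tag{4.2}$$

*Proof.* Scale an $\varepsilon$-nested simplex so that $\mathrm e^{-2\varepsilon}\mathcal I\subset S\subset B$. Put $r=\mathrm e^{-2\varepsilon}/d$. Write the facet inequality opposite to the vertex $v_i$ as $\langle x,y_i\rangle\ge-r$. By polarity, $y_i\in\operatorname{conv}Z$. The barycentric coordinates of the origin give
$$1=\sum_{i=0}^d\frac r{r+\langle v_i,y_i\rangle}.$$
Each term is at least $r/(r+1)=1/(d+1)-O(\varepsilon)$. Hence $\langle v_i,y_i\rangle\ge1-O(\varepsilon)$ for all $i$. In particular, $|v_i|$ and $|y_i|$ are $1-O(\varepsilon)$, and $|v_i-y_i|=O(\sqrt\varepsilon)$.

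As $-\omega_0\notin\operatorname{int}S$, some $i$ satisfies $\langle\omega_0,y_i\rangle\ge r$. Then $v_i$ is northern. Write $y_i=\mathbb E\zeta$ with a random point $\zeta\in Z$. Its variance is $1-|y_i|^2=O(\varepsilon)$. So there is an $\omega\in Z$ with $|\omega-y_i|^2=O(\varepsilon)$, and thus $\mathbb E|\zeta-\omega|^2=O(\varepsilon)$. This $\omega$ is northern and therefore belongs to $\Omega$. Since $|\zeta-\omega|$ is either zero or at least $\theta_\omega$, we get
$$|y_i-\omega|\le\mathbb E|\zeta-\omega|\lesssim\min\{\sqrt\varepsilon,\varepsilon/\theta_\omega\}.$$
All vertices $v_j$ with $j\ne i$ satisfy $\langle v_j,y_i\rangle=-r$. This proves (4.2). □

THEOREM 4.2. *For $s\ge3$ and $R\ge2d$ it holds that $\mu_s(\varepsilon,R)\gtrsim\varepsilon^{-m^2/(m+1)}$.*

*Proof.* Fix $v^*\in W_{\omega_0}$ and a small southern cap $G$ around $v^*$. For $x,y\in G$ and a uniformly random $\omega\in\mathcal C$, the wall $W_\omega$ separates $x$ from $y$ with a probability of at least $c|x-y|$. This is clear for $m=1$. For $m\ge2$, the set $W_{v^*}\cap\operatorname{int}\mathcal C$ contains a basis of $\mathbb R^d$. In a fixed neighborhood of one of the basis vectors we have $|\langle x-y,\omega\rangle|\gtrsim|x-y|$. There the separating $\omega$ fill a strip of width $\gtrsim|x-y|$ along $W_x$.

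Let $\Omega$ consist of $N=\lfloor c_1\varepsilon^{-m/(m+1)}\rfloor$ independent uniform points of $\mathcal C$. Let $\Xi$ be the measure of the set of all $(x,y)\in G^2$ which no wall separates. Then
$$\mathbb E\,\Xi\le\int_G\int_G\mathrm e^{-cN|x-y|}\,dx\,dy=O(N^{-m}).$$

The expected total measure of the slabs (4.2) is $O(c_1)$. For $m=1$ it is $O(N\sqrt\varepsilon)$. For $m\ge2$, the bound $\Pr(\theta_\omega\le t)=O(Nt^m)$ gives $\mathbb E(1/\theta_\omega)=O(N^{1/m})$, so that it is $O(\varepsilon N^{1+1/m})$.

Choose $c_1$ small. By Markov's inequality there is an $\Omega$ for which $\Xi=O(N^{-m})$ and the slabs cover at most half of $G$. Sort the uncovered points into $H$ nonempty classes according to their sides of the walls. The Cauchy–Schwarz inequality gives $(\operatorname{vol}G/2)^2\le H\,\Xi$, and so $H\gtrsim N^m$.

By (4.1), different classes lie in different components of $\mathbb S\setminus\operatorname{pr}(\mathcal M_0)$. By Lemma 4.1 they avoid $\operatorname{pr}(\mathcal M_\varepsilon)$. Lemma 2.5 completes the proof. □

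## 5. Optimality of the first-order bound for $s\ge6$.

Now $m\ge4$. The loss in Sec. 4 is caused by the factor $1/\theta_\omega$. To remove it, we use rotations of a simplex which leave its wall fixed. Two simplices whose walls are at the distance $t$ will differ by such a rotation through an angle of at least about $\sqrt t$. The idea of making a quantity vary quadratically slowly along a Cantor-type set comes from Whitney's counterexample to Sard's theorem [18].

### 5.1. Simplices with a sliding vertex.

Let $a_0,\dots,a_m\in\mathbb R^m$ be unit vectors with $\langle a_i,a_j\rangle=-1/m$ for $i\ne j$. Put $\kappa=1/(m+1)$. Points of $\mathbb R^d$ are written as $(\xi,x)\in\mathbb R^m\times\mathbb R$. For $Q\in SO(m)$ and $u\perp Qa_0$, let $S(Q,u)$ be the simplex with the vertices
$$v_j=(Qa_j,0)\quad(j=1,\dots,m),\qquad v_\pm=(Qa_0\pm u,\pm1). \tag{5.1}$$
Its barycentric coordinates are
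$$f_j=\kappa\big(1+m\langle Qa_j,\xi-xu\rangle\big),\qquad f_\pm=\tfrac12\Big(\kappa\big(1+m\langle Qa_0,\xi\rangle\big)\pm x\Big). \tag{5.2}$$

Let $\Omega\subset SO(m)$ be finite and nonempty, with $\|Q-I\|\le\eta$ on $\Omega$. Consider the family of all $S(Q,u)$ with $Q\in\Omega$ and $|u|\le\eta$. Let $\mathcal I$ be their intersection and $\mathcal N$ their convex hull. All members of the family are $0$-nested. As $u$ varies, $v_+$ sweeps out a wall in the hyperplane $x=1$.

LEMMA 5.1. *If $\eta=\eta(m)$ is small, then the pair is $R$-round with $R$ depending only on $m$, and the following holds. Let $0<\varepsilon\le\eta$, $|\xi-a_0|\le\eta$ and $\operatorname{pr}(\xi,1)\in\operatorname{pr}(\mathcal M_\varepsilon)$. Then there are $Q_1,\dots,Q_m\in\Omega$ and random elements $\mathbf Q_1,\dots,\mathbf Q_m$ of $\Omega$ such that*
$$\mathbb E|\mathbf Q_ja_j-Q_ja_j|^2\le C\varepsilon, \tag{5.3}$$
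$$|\langle Q_ia_i,Q_ja_j\rangle+1/m|\le C\sqrt\varepsilon\qquad(i\ne j), \tag{5.4}$$
$$|\langle z,\xi\rangle-1|\le C\varepsilon+C\max_j|\langle z,\mathbb E\mathbf Q_ja_j\rangle+1/m|\qquad(|z|=1). \tag{5.5}$$
*The constant $C$ depends only on $m$.*

*Proof.* Here $o(1)$ refers to $\eta\to0$, uniformly in $\Omega$ and $\varepsilon$. Both bodies, and hence all $\varepsilon$-nested simplices, are $o(1)$-close to $S(I,0)$. This simplex contains the origin in its interior, which gives the roundness.

Take an $\varepsilon$-nested simplex with a vertex on the ray through $(\xi,1)$. Label its vertices $v_i$ and its barycentric coordinates $f_i$ by $i\in\{1,\dots,m,+,-\}$, according to the nearby vertices of $S(I,0)$. The vertex on the given ray is $v_+$.

We have $\mathrm e^{-\varepsilon}v_i\in\mathcal N$, and $f_i(\mathrm e^{-\varepsilon}\,\cdot)$ is nonnegative on $\mathcal I$. The functions (5.2) of the family form a compact set and are positive at the origin, so they generate a closed cone. This cone contains the constant $1$. The definition of $\mathcal N$ and Farkas' lemma therefore give
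$$\mathrm e^{-\varepsilon}v_i=\sum_l\lambda_{il}\,\bar v_{il},\qquad f_i(\mathrm e^{-\varepsilon}\,\cdot)=\sum_l\lambda'_{il}\,\bar f_{il}, \tag{5.6}$$
with $\lambda_{il},\lambda'_{il}\ge0$ and $\sum_l\lambda_{il}=1$. Here $\bar v_{il}$ is an average of $l$th vertices of members of the family, and $\bar f_{il}$ is an average of their $l$th barycentric coordinates. Evaluation at the origin bounds the $\lambda'_{il}$. Comparison with $S(I,0)$ then shows that $\lambda_{ii},\lambda'_{ii}=1+o(1)$ and
$$\beta_i:=\sum_{l\ne i}(\lambda_{il}+\lambda'_{il})=o(1).$$

Define
$$\Pi(\xi,x)=(0,-\kappa x),\qquad\Phi_i(f,v)=f(\Pi v)-\kappa_if(v),$$
where $\kappa_1=\dots=\kappa_m=\kappa$ and $\kappa_\pm=0$. For any simplex, $\sum_if_i(\Pi v_i)$ is the trace of the linear map determined by $(1,v)\mapsto(1,\Pi v)$. This trace is $1-\kappa=m\kappa$. Hence
$$\sum_i\Phi_i(f_i,v_i)=0. \tag{5.7}$$

Insert (5.6) and expand. There are three kinds of terms $\Phi_i(\bar f_{il'},\bar v_{il})$.

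- Let $l=l'=i$. By (5.1) and (5.2) the term is zero for $i=\pm$. For $i=j\in\{1,\dots,m\}$ it equals $\frac12m\kappa^2\,\mathbb E|\mathbf Q_ja_j-\mathbf Q'_ja_j|^2$. Here $\mathbf Q_j$ and $\mathbf Q_j'$ are independent random rotations which describe the averages $\bar v_{jj}$ and $\bar f_{jj}$.
- Let exactly one of $l,l'$ equal $i$. For $S(I,0)$, the values $f_{l'}(\Pi v_l)$ with $l\ne l'$ are $\kappa$ or $\kappa/2$. So the term is at least $\kappa/2-o(1)$.
- The remaining terms are $O(1)$, and their total weight is at most $\beta_i^2=o(1)\beta_i$.

For small $\eta$ it follows that
$$\Phi_i(f_i,v_i)\ge c\beta_i+c\,\Phi_i(\bar f_{ii},\bar v_{ii})-O(\varepsilon).$$
Together with (5.7) this yields
$$\beta_i=O(\varepsilon),\qquad\mathbb E|\mathbf Q_ja_j-\mathbf Q'_ja_j|^2=O(\varepsilon).$$
In particular, $v_i=\bar v_{ii}+O(\varepsilon)$ and $f_i=\lambda'_{ii}\bar f_{ii}+O(\varepsilon)$.

Some value $Q_j$ of $\mathbf Q_j'$ satisfies (5.3). Both $\mathbb E\mathbf Q_ja_j$ and $\mathbb E\mathbf Q'_ja_j$ are then within $O(\sqrt\varepsilon)$ of $Q_ja_j$. So $f_i(v_j)=0$ implies (5.4).

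To prove (5.5), let $\tau$ be the sum of $\varepsilon$ and the maximum in (5.5). Put $g(\xi',x)=\kappa(1+m\langle z,\xi'\rangle)-x$ and $y=(0,\kappa)$. Then $g(v_j)=O(\tau)$ for $j=1,\dots,m$, and
$$0=g(y)=\sum_if_i(y)\,g(v_i).$$
Since $\bar f_{--}(y)=0$, we have $f_-(y)=O(\varepsilon)$. Also $f_+(y)=\kappa+o(1)$. Thus $g(v_+)=O(\tau)$. The last coordinate of $v_+$ is $1+O(\varepsilon)$, so that $v_+=(\xi,1)+O(\varepsilon)$. This gives (5.5). □

The identity (5.7) plays the role of the positive dependence between constraints in the rigidity theory of [9].

### 5.2. A set of digits.

The rotations $Q_1,\dots,Q_m$ in Lemma 5.1 need not agree. The following variant of the construction of Ruzsa and Szemerédi [13] will force them to do so. It uses Behrend's theorem [2]: there is a set $\mathcal B\subset\{1,\dots,b\}$ with $b^{1-o(1)}$ elements in which $\beta+\beta'=2\beta''$ implies $\beta=\beta'=\beta''$.

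LEMMA 5.2. *For $b\to\infty$ there is a set $\mathcal A$ of at least $b^{m-2-o(1)}$ skew-symmetric integer $m\times m$ matrices, with zero row sums and entries $O(b)$, which has the following property. If $A^1,\dots,A^m\in\mathcal A$ and $A^i_{ij}=A^j_{ij}$ for all $i,j$, then $A^1=\dots=A^m$.*

*Proof.* Put $c_1=\dots=c_{m-1}=1$ and $c_m=1-m$. For $y\in\mathbb Z^m$ with $y_m=0$, $\sum y_i=0$ and $|y_i|\le b$, let
$$A(y)_{ij}=c_ic_j(y_j-y_i).$$
These $\gtrsim b^{m-2}$ matrices are distinct and skew-symmetric, and their row sums vanish.

For $i<j<m$ choose independent uniform integers $h_{ij}\in[-3b,2b]$. Keep $y$ if $y_i+y_j\in\mathcal B+h_{ij}$ for all these pairs. Each $y$ is kept with the probability $b^{-o(1)}$. So some choice of the $h_{ij}$ keeps enough matrices.

Let $A^i=A(y^i)$ satisfy the hypothesis, that is, $y^i_j-y^i_i=y^j_j-y^j_i$. Write $y=y^m$. The case $j=m$ gives $y^i_i=y_i$. For $i<j<m$ we then get
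$$(y^i_i+y^i_j)+(y^j_i+y^j_j)=2(y_i+y_j).$$
All three sums lie in $\mathcal B+h_{ij}$, and so they are equal. Hence $y^i_j=y_j$ and $y^j_i=y_i$. □

For $A\in\mathcal A$, let $\hat A$ be the skew-symmetric operator with $\langle a_i,\hat Aa_j\rangle=A_{ij}$ for $1\le i,j\le m$. Then $\|\hat A\|=O(b)$. Moreover $\hat Aa_0=0$, because $a_0=-\sum_{j\ge1}a_j$ and the row sums vanish.

### 5.3. The rotations.

Let $K$ be a large integer depending only on $m$. Put
$$\delta=\frac1{Kb},\qquad q=\min\{\#\mathcal A,\ \delta^{-2}\}.$$
Fix $b$ so large that $q\ge1/\delta$. For $m\ge5$ we can have $q=\delta^{-2}$. For $m=4$, the ratio $\log q/\log\delta^{-2}$ tends to $1$ as $b\to\infty$. Select distinct matrices $A_0,\dots,A_{q-1}\in\mathcal A$.

Next we choose a one-parameter family of walls which cross each other. Let $\gamma:[0,1]\to a_0^\perp$ be a smooth curve which crosses the unit sphere of $a_0^\perp$ transversally at $m$ affinely independent points $\gamma(t_1),\dots,\gamma(t_m)$, with $0<t_i<1$. For a small $\lambda>0$ put
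$$\Gamma(t)=\exp\big(\lambda(\gamma(t)a_0^T-a_0\gamma(t)^T)\big),\qquad z(t)=\Gamma(t)a_0,\qquad\xi^*=a_0/\cos\lambda .$$
The function
$$\langle\xi^*,z(t)\rangle-1=\frac{\cos(\lambda|\gamma(t)|)}{\cos\lambda}-1$$
has a simple zero at each $t_i$. The vectors $z(t_i)$ are linearly independent. By the implicit function theorem, the equations
$$\langle\xi,z(\tau_i)\rangle=1,\qquad\tau_i\text{ near }t_i,\qquad i=1,\dots,m, \tag{5.8}$$
define a diffeomorphism $\xi\mapsto(\tau_1,\dots,\tau_m)$ from a compact neighborhood $G$ of $\xi^*$ onto a cube in $(0,1)^m$. We take $\lambda$ and $G$ so small that, for all $t$ and all $\xi\in G$,
$$\|\Gamma(t)-I\|\le\eta/2,\qquad\|\Gamma'(t)\|\le\delta^2/K,\qquad|\xi-z(t)|\le\eta,\qquad|\xi-a_0|\le\eta .$$

For each word $w\in\{0,\dots,q-1\}^L$ define
$$t_w=\sum_{l=1}^Lw_lq^{-l},\qquad Q_w=\Gamma(t_w)\exp(\delta^2\hat A_{w_1})\exp(\delta^3\hat A_{w_2})\cdots\exp(\delta^{L+1}\hat A_{w_L}).$$
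Then $Q_wa_0=z(t_w)$, and $\|Q_w-I\|\le\eta/2+O(\delta/K)\le\eta$. Let $\Omega$ be the set of all $Q_w$.

LEMMA 5.3. *Let $w^1,\dots,w^m$ be words which are not all equal, and let $l$ be the first position at which they disagree. Then there are $i\ne j$ with*
$$|\langle Q_{w^i}a_i,Q_{w^j}a_j\rangle+1/m|\ge\delta^{l+1}/2 .$$
*If two words $w,w'$ first differ at $l$, then $|Q_wa_j-Q_{w'}a_j|\ge\delta^{l+1}/2$ for every $j=1,\dots,m$.*

*Proof.* Let $A^i$ be the matrix of the $l$th digit of $w^i$. The numbers $t_{w^i}$ differ by at most $q^{1-l}\le\delta^{l-1}$. So the rotations $\Gamma(t_{w^i})$ differ by at most $\delta^{l+1}/K$. The exponentials before the position $l$ agree. The product of those after it is $I+O(b\delta^{l+2})=I+O(\delta^{l+1}/K)$. The quadratic remainder at the position $l$ is $O(b^2\delta^{2l+2})=O(\delta^{l+1}/K)$. Hence
$$Q_{w^i}=Q\big(I+\delta^{l+1}(\hat A^i+O(1/K))\big)$$
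with a common rotation $Q$. For $i\ne j$ it follows that
$$\langle Q_{w^i}a_i,Q_{w^j}a_j\rangle+1/m=\delta^{l+1}\big(A^j_{ij}-A^i_{ij}+O(1/K)\big).$$
The implied constants depend only on $m$. By Lemma 5.2, one of the integers $A^j_{ij}-A^i_{ij}$ is nonzero. This proves the first claim for large $K$.

For the second claim, take $w^j=w'$ and all other words equal to $w$. The pair of indices just found must contain $j$. So $|\langle Q_wa_i,Q_{w'}a_j-Q_wa_j\rangle|\ge\delta^{l+1}/2$ for some $i$. □

THEOREM 5.4. *Let $R$ be sufficiently large in terms of $s$. Then $\mu_s(\varepsilon,R)\gtrsim\varepsilon^{-(s-2)}$ for $s\ge7$, and $\mu_6(\varepsilon,R)\ge\varepsilon^{-4+o(1)}$.*

*Proof.* Constants may now depend on $b$, but not on $L$ or on the small number $c_1>0$. Put $N=q^L$ and $\varepsilon=c_1\delta^{2L}$. Note that $\varepsilon\le c_1/N$.

Let $\xi\in G$ and $\operatorname{pr}(\xi,1)\in\operatorname{pr}(\mathcal M_\varepsilon)$, and apply Lemma 5.1. For small $c_1$, the right side of (5.4) is less than $\delta^{L+1}/2$. So Lemma 5.3 forces $Q_1=\dots=Q_m=Q_w$ for a single word $w$.

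Let $w'$ first differ from $w$ at the position $l$. We have $\langle z(t_{w'}),Q_{w'}a_j\rangle=-1/m$ and $q\delta^2\le1$. Therefore
$$\begin{aligned}|\langle z(t_w),Q_{w'}a_j\rangle+1/m|&\le|z(t_w)-z(t_{w'})|\le q^{1-l}\\&\lesssim(q\delta^2)^{-L}\delta^{2l}\lesssim(q\delta^2)^{-L}\,|Q_{w'}a_j-Q_wa_j|^2 .\end{aligned}$$
For $w'=w$ the left side is zero. Average over the distribution of $\mathbf Q_j$, and use (5.3) and (5.5) with $z=z(t_w)$. This gives
$$|\langle z(t_w),\xi\rangle-1|\lesssim(q\delta^2)^{-L}\varepsilon=c_1/N. \tag{5.9}$$
The $N$ slabs (5.9) cover a volume $O(c_1)$ of $G$. We fix $c_1$ so that this is at most a quarter of $G$.

On the other hand, let $\xi\in G$ and $\langle\xi,z(t_w)\rangle=1$. Then $(\xi,1)$ is the vertex $v_+$ of the family member $S(Q_w,\xi-z(t_w))$, and so it lies in $\mathcal M_0$. The $t_w$ are all the multiples of $1/N$ in $[0,1)$. In the coordinates (5.8), these walls therefore contain a grid of spacing $1/N$.

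Each grid cell has the volume $O(N^{-m})$. For large $N$, the cells which lie completely in $G$ cover at least half of $G$. Thus $\gtrsim N^m$ of them contain a point outside all slabs (5.9). The map $\xi\mapsto\operatorname{pr}(\xi,1)$ is a homeomorphism onto an open hemisphere. It sends these points outside $\operatorname{pr}(\mathcal M_\varepsilon)$ and into different components of $\mathbb S\setminus\operatorname{pr}(\mathcal M_0)$.

Lemma 2.5 yields
$$\mu_s(\varepsilon/3,R)\gtrsim N^m\asymp\varepsilon^{-m\log q/\log\delta^{-2}} .$$
Since $\mu_s$ is monotone in $\varepsilon$, this extends from the geometric sequence $c_1\delta^{2L}$ to all small $\varepsilon$. For $m\ge5$ the exponent is $m$. For $m=4$ it can be made arbitrarily close to $4$, while the roundness does not depend on $b$. □

## 6. Conclusion.

For matrices of bounded roundness, the SFS has second-order meshes, uniformly in the matrix size, exactly if $s=3$. From $s=6$ on, no choice of mesh improves on the worst-case exponent which the ray property already provides. A tolerance $\varepsilon$ can leave on the order of $\varepsilon^{-(s-2)}$ holes open for $s\ge7$, although the data are described to this tolerance by $O(\varepsilon^{-(s-2)/2})$ vertices and facets.

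These are worst-case statements, and the matrices in the lower bounds depend on $\varepsilon$. The upper bounds establish that small meshes exist. They are not a convergence proof for a particular implementation of polygon inflation or ray casting. For $s=4$ and $s=5$ we have not determined the exact exponents, which lie in $[4/3,2]$ and $[9/4,3]$, respectively.
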